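# Design Smoothness and the Minimax Rate for Within-Cluster Covariances in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient smoothers for clustered data need an estimate of the error covariance matrix. Standard conditions require smoothness of both the regression function and the joint density of the covariates in a cluster, and we ask what each requirement contributes to covariance estimation. Suppose that clusters have fixed size, covariates are $d$-dimensional, and the errors have a constant covariance matrix and bounded fourth moments. Let the regression function have Hölder–Zygmund smoothness $s$, and let the unknown design density have smoothness $t$ and be bounded away from zero. We show that an off-diagonal entry of the covariance matrix can be estimated at the root-$n$ rate if and only if $4s+2t\ge d$. Below this threshold the minimax rate is exactly $n^{-(3s+2t)/(2s+2t+d)}$, provided $t>0$ and $0<s\le t+1$. If $t=0$ and $0<s<\min(1,d/4)$, it is exactly $n^{-3s/(2s+d)}(\log n)^{-1/2}$. The estimators are explicit and use histospline residuals from very small bins. The lower bounds hold with Normal errors independent of the covariates.

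**Keywords:** Binwidth, Clustered data, Covariance estimation, Histospline, Longitudinal data, Minimax rate, Random design, Undersmoothing.

**Short Title:** Minimax Rates for Within-Cluster Covariances

## 1 INTRODUCTION

A basic model for clustered and longitudinal data is
$$Y_{ij}=\theta(X_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m. \tag{1.1}$$
The clusters are independent, $m\ge2$ is fixed, and $X_{ij}\in[0,1]^d$. The vector $X_i=(X_{i1},\dots,X_{im})$ has an unknown density $f$, and $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{im})^{\rm T}$ has covariance matrix $\Sigma=(\sigma_{jk})$. The efficient kernel method of Wang (2003) and the histospline method of Carroll, Hall, Apanasovich and Lin (2004) both weight by $\Sigma^{-1}$.

Carroll et al. take $d=1$ and assume that $\theta$ has two derivatives and $f$ has one. They estimate $\Sigma$ from histospline residuals, and remark that undersmoothing makes the estimator root-$n$ consistent. Which of their two smoothness assumptions is responsible?

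One would expect it to be the assumption on $\theta$, and for a variance it is. If the fitted curve has systematic error $e$, the mean squared residual acquires the bias $\int e^2f_1$, where $f_j$ is the density of $X_{ij}$. For a covariance the corresponding bias is
$$\iint e(x)\,e(x')\,f_{12}(x,x')\,dx\,dx', \tag{1.2}$$
where $f_{12}$ is the density of $(X_{i1},X_{i2})$. The error of a histospline oscillates within each bin, so smoothness of $f_{12}$ produces cancellation in (1.2). This suggests that smoothness of the design can replace smoothness of $\theta$.

We determine how far the replacement can go. If $\theta$ has smoothness $s\ge0$ and $f$ has smoothness $t\ge0$, then under the conditions of Section 3.3 the covariance $\sigma_{12}$ is root-$n$ estimable exactly when $4s+2t\ge d$. Thus two derivatives of the design density are worth one of the regression function. Define
$$r_n=\begin{cases} n^{-1/2}, & 4s+2t\ge d,\\ n^{-(3s+2t)/(2s+2t+d)}, & 4s+2t<d,\ t>0,\\ n^{-3s/(2s+d)}(\log n)^{-1/2}, & 4s<d,\ t=0.\end{cases} \tag{1.3}$$
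We prove that no estimator improves on the order $r_n$, for any $s>0$ and $t\ge0$. Below the threshold we attain $r_n$ whenever $0<s\le t+1$ and $(s,t)\ne(1,0)$. This range contains the pair $(s,t)=(2,1)$ used by Carroll et al.

Covariance estimation for longitudinal data has been treated by, among others, Fan, Huang and Li (2007) and Fan and Wu (2008). The latter use differencing to reduce the bias caused by a rough mean. The closest minimax results that we know concern the error variance for independent observations. Wang et al. (2008) study fixed designs. For random designs and $s<\min(1,d/4)$, Robins et al. (2008) obtain the rate $n^{-4s/(4s+d)}$ from close pairs of observations. Lower bounds of that order are given by Shen et al. (2020) and Aronow and Lopatto (2026); see also Robins et al. (2009). Aronow and Lopatto (2026) and Dobriban et al. (2026) also treat $s>1$ under rough designs. For the variance the root-$n$ threshold is $4s\ge d$, however smooth the design. We shall see that a covariance can be either easier or harder to estimate than a variance, depending on $t$.

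The main difficulty is the lower bound. Altering $\sigma_{12}$ affects every cluster, so the alteration must be concealed in nearly all of them. We do this by coupling $f$ to $\theta$ at about $\log n$ scales simultaneously. The devices that we borrow are identified in Section 3.3.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 Residuals from Small Bins

By relabeling, it suffices to treat $\sigma_{12}$. A *bin of level $a$* is a cell of the regular partition of $[0,1]^d$ into cubes of side $2^{-a}$.

Take a main cluster $k_0$ and auxiliary clusters $k_1,\dots,k_D$. A *residual at position $j$* is a quantity
$$\sum_{v=0}^D\Gamma_v(X_{k_0j},\dots,X_{k_Dj})\,Y_{k_vj},$$
and we call $\Gamma_0$ its *weight*. We use two kinds.

For the *histospline residual* of degree $p$ and level $a$, let $D$ be the dimension of the space of $d$-variate polynomials of degree at most $p$. Given $x_0,\dots,x_D$, let $\Pi$ be the orthogonal projection in $\mathbb R^{D+1}$ onto the orthogonal complement of the vectors $(P(x_0),\dots,P(x_D))$, with $P$ in that space. Put
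$$\Gamma_v=2^{adD}\,\Pi_{0v}\,I(x_0,\dots,x_D\text{ lie in one bin of level }a). \tag{2.1}$$
This gives a rescaled least-squares residual within a bin. Whatever the configuration of the points, $|\Pi_{0v}|\le1$ and $\operatorname{tr}\Pi\ge1$. When $p=0$ we have $D=1$ and $\Pi_{00}=-\Pi_{01}=\frac12$.

For the *kernel residual* of level $a$, take $D=1$ and $\lambda=2^{-a}$, and put
$$\Gamma_0=-\Gamma_1=\chi(x_0)\,K_\lambda(x_0-x_1),\qquad K_\lambda(v)=\lambda^{-d}K(v/\lambda). \tag{2.2}$$
Here $\chi\ge0$ is a nonzero $C^\infty$ function supported in $[\frac14,\frac34]^d$. The kernel $K$ is bounded, is supported in $[-1,1]^d$ and integrates to one. Its moments of orders $1,\dots,Q-1$ vanish, for an integer $Q>2t+1$.

### 2.2 Three Estimators

Form residuals at positions 1 and 2, with the same main cluster and distinct auxiliary clusters. Let $H$ be their product and $W$ the product of their weights. Split the sample into equal groups, one for each cluster appearing in $H$, discarding any remainder. Let $\bar H$ and $\bar W$ be the averages over all choices of one cluster from each group. The estimator is
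$$\hat\sigma_{12}=\bar H/\bar W, \tag{2.3}$$
truncated to $[-M,M]$, where $M$ is the constant in Section 3.3. We set it to zero if $\bar W=0$.

Put $a_*=\lceil d^{-1}\log_2n\rceil$, so that bins of level $a_*$ have bounded expected counts. When $4s+2t<d$, put
$$\eta=\frac{d-4s-2t}{d+2s+2t},\quad \Delta=\lceil\eta\, d^{-1}\log_2n\rceil,\quad q=2^{-d\Delta},\quad N=\begin{cases}1,&t>0,\\ \Delta+1,&t=0.\end{cases} \tag{2.4}$$
Then $q\asymp n^{-\eta}$, and
$$r_n\asymp(nNq)^{-1/2}\asymp N^{-1/2}\,n^{-(2s+t)/d}\,q^{(s+t)/d}. \tag{2.5}$$

- **Estimator I** uses histospline residuals of degree $\lfloor\max(s,t)\rfloor$ and level $a_*$ at both positions.
- **Estimator II** uses the same residual at position 1, and the kernel residual of level $a_*+\Delta$ at position 2.
- **Estimator III** uses histospline residuals of degree zero, with level $a_*+u$ at position 1 and level $a_*+\Delta-u$ at position 2. Both $H$ and $W$ are averaged over $u=0,\dots,\Delta$ before (2.3) is formed.

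The last two estimators smooth the same function differently at the two positions in a cluster. Estimator III holds the product of the two binwidths fixed and averages over the ways of dividing it.

## 3 THEORETICAL PROPERTIES

### 3.1 Within-Cluster Covariances

Let $\mathcal P(s,t)$ be the class of distributions satisfying (1.1) and conditions (3.1)–(3.3) below. Write
$$\mathcal R_n(\sigma_{jk})=\inf_{\hat\sigma}\ \sup_{\mathcal P(s,t)}\{E(\hat\sigma-\sigma_{jk})^2\}^{1/2}.$$
Constants depend only on $s,t,d,m,M$ and the fixed functions $K$ and $\chi$. All bounds are for sufficiently large $n$.

**Theorem 3.1.** *We have $\sup_{\mathcal P(s,t)}E(\hat\sigma_{12}-\sigma_{12})^2\le Cr_n^2$ in each of the following cases:*

*(i) $s,t\ge0$, $4s+2t\ge d$, and Estimator I is used;*

*(ii) $t>0$, $0<s\le t+1$, $4s+2t<d$, and Estimator II is used;*

*(iii) $t=0$, $0<s<1$, $4s<d$, and Estimator III is used.*

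**Theorem 3.2.** *Let $s>0$, $t\ge0$ and $4s+2t<d$. There is a constant $c>0$ such that every estimator $\hat\sigma$ satisfies*
$$\sup_{\mathcal P(s,t)}{\rm pr}\,(|\hat\sigma-\sigma_{12}|\ge c\,r_n)\ge\tfrac14 .$$
*This remains true if the errors are known to be Normal, to have unit variances, and to be independent of the covariates.*

Since the variances are known in this submodel, the lower bound also applies to the within-cluster correlation. The two theorems lead to our main conclusion.

**Theorem 3.3.** *For all $s,t\ge0$, we have $\mathcal R_n(\sigma_{12})=O(n^{-1/2})$ if and only if $4s+2t\ge d$. Moreover $\mathcal R_n(\sigma_{12})\asymp r_n$ if $4s+2t\ge d$, or if $0<s\le t+1$ and $(s,t)\neq(1,0)$.*

When $d=1$, either of the smoothness assumptions of Carroll et al. (2004) therefore suffices by itself. In particular, a continuously differentiable design density permits root-$n$ estimation of $\sigma_{12}$ when $\theta$ is merely bounded and measurable. With $(s,t)=(2,1)$, root-$n$ estimation is possible up to $d=10$, and the rate for larger $d$ is $n^{-8/(d+6)}$.

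The slow rates are due entirely to ignorance of the dependence among covariates. If $\varrho(x,x')=f_{12}(x,x')/\{f_1(x)f_2(x')\}$ were known, then
$$\frac1n\sum_iY_{i1}Y_{i2}-\frac1{n(n-1)}\sum_{k\ne l}Y_{k1}Y_{l2}\,\varrho(X_{k1},X_{l2})$$
would be unbiased for $\sigma_{12}$ with variance $O(n^{-1})$, even for $s=t=0$.

### 3.2 Variances and the Whole Matrix

The variance rate in the next theorem is that of Robins et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). We include a short proof because the comparison requires it for our class of distributions.

**Theorem 3.4.** *If $0<s<d/4$, then $\mathcal R_n(\sigma_{11})\ge c\,n^{-4s/(4s+d)}$ for every $t\ge0$. If $0<s<1$ and $t\ge0$, the minimax root mean squared error for $\Sigma$, in any fixed matrix norm, is of exact order*
$$\max\{r_n,\ n^{-4s/(4s+d)}\}.$$

For $0<s<\min(1,d/4)$, comparison of exponents gives three regimes.

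| Design smoothness | Rate for a covariance |
|---|---|
| $0\le t<s(d-4s)/(2d)$ | slower than for a variance |
| $s(d-4s)/(2d)<t<(d-4s)/2$ | faster than for a variance, but slower than root-$n$ |
| $t\ge(d-4s)/2$ | root-$n$, although a variance is not root-$n$ estimable |

### 3.3 Assumptions and Discussion

For $s>0$ and a function $u$ on a unit cube, let $\|u\|_s$ be the infimum of the numbers $B$ for which $u=\sum_{a\ge0}u_a$ on the cube, where the $u_a$ are defined on the whole space and
$$|\partial^\nu u_a|\le B\,2^{a(|\nu|-s)}\qquad\text{for }|\nu|\le\lfloor s\rfloor+1 .$$
Let $\|u\|_0=\sup|u|$. For a fixed $M\ge4$ we assume that the pairs $(X_i,\epsilon_i)$ are independent and identically distributed, and that
$$\|\theta\|_s\le M, \tag{3.1}$$
$$\|f\|_t\le M\quad\text{and}\quad f\ge M^{-1}\text{ on }[0,1]^{md}, \tag{3.2}$$
$$E(\epsilon_i\mid X_i)=0,\qquad{\rm cov}(\epsilon_i\mid X_i)=\Sigma,\qquad E(\epsilon_{ij}^4\mid X_i)\le M. \tag{3.3}$$

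For $s>0$, $\|\cdot\|_s$ is a norm for the Hölder–Zygmund space $B^s_{\infty\infty}$. It is equivalent to the usual Hölder norm when $s$ is not an integer. At an integer the usual Hölder space lies between this space and all those of larger index, so the threshold and the exponents are unchanged if it is used instead. We need three standard facts; see Triebel (1983).

(a) On a cube of side $2^{-a}$, $u$ is within $C\|u\|_s2^{-as}$ of a polynomial of degree $\lfloor s\rfloor$.

(b) We have $\|uv\|_s\le C\|u\|_s\|v\|_s$. If $\inf u>0$, then $\|1/u\|_s$ is bounded in terms of $\|u\|_s$ and $\inf u$. The product inequality follows from $uv=\sum_a(u_a\sum_{b\le a}v_b+v_a\sum_{b<a}u_b)$, so it also holds for functions with values in a commutative Banach algebra.

(c) Let $s>0$ and let $u$ be supported in a fixed compact subset of the open cube. Its periodic extension is a sum of trigonometric polynomials $u_j$, $j\ge0$, with $|\partial^\nu u_j|\le C_\nu\|u\|_s2^{j(|\nu|-s)}$ for every $\nu$. The frequencies of $u_j$ have length at most $2^{j+1}$, and at least $2^{j-1}$ if $j\ge1$.

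Several ingredients of our arguments come from elsewhere. Forming two residuals from separate subsamples follows Newey and Robins (2018). Polynomial contrasts within bins of bounded count are used for the variance by Aronow and Lopatto (2026) and Dobriban et al. (2026). Hyperbolic sets of resolution levels appear in the higher-order estimators of Robins et al. (2008).

Our lower bound shares four devices with Aronow and Lopatto (2026): moment matching by bounded perturbations, bumps whose squares sum to one, reweighting of the prior to cancel a normalizing constant, and factorization over a proximity graph. The operator (A.8) is Smolyak's (1963) sparse-grid formula, and the case $t=0$ of Lemma A.2 adapts the complex Riesz product of Salem and Zygmund (1947). The new step is to use that operator as a perturbation of the design density which cancels a change in the error covariance.

## 4 CONCLUDING REMARKS

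The diagonal and off-diagonal entries of $\Sigma$ are usually estimated together from one set of residuals, but they are different statistical problems. The root-$n$ threshold for a variance involves only the regression function. The threshold for a covariance also involves the joint law of the covariates.

The threshold is settled here for all $s$, $t$ and $d$. Below it, our rate is not shown to be exact when $s>t+1$, when $(s,t)=(1,0)$, or when $s=0$. Theorem 3.2 still applies in the first two cases, but the results of Aronow and Lopatto (2026) for the variance suggest that the true rate can be slower when $\theta$ is much smoother than $f$. Our estimators require knowledge of $s$ and $t$, and we have studied neither adaptation nor finite-sample performance.

## REFERENCES

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

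Carroll, R. J., Hall, P., Apanasovich, T. V. and Lin, X. (2004). Histospline method in nonparametric regression models with application to clustered/longitudinal data. *Statistica Sinica*, 14, 649–674.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Fan, J., Huang, T. and Li, R. (2007). Analysis of longitudinal data with semiparametric estimation of covariance function. *Journal of the American Statistical Association*, 102, 632–641.

Fan, J. and Wu, Y. (2008). Semiparametric estimation of covariance matrixes for longitudinal data. *Journal of the American Statistical Association*, 103, 1520–1533.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

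Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Salem, R. and Zygmund, A. (1947). On a theorem of Banach. *Proceedings of the National Academy of Sciences*, 33, 293–295.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 3589–3618.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 240–243.

Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser, Basel.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36, 646–664.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika*, 90, 43–52.

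## Appendix: Technical Arguments

Distances between covariates are measured in the maximum norm.

### A.1 Proof of Theorem 3.1

Suppose that $EW\ge c>0$. Consider separately the event $\bar W\ge\frac12EW$ and its complement, and apply Chebyshev's inequality to the latter. Since the estimator is truncated, this gives
$$E(\hat\sigma_{12}-\sigma_{12})^2\le C\{(EH-\sigma_{12}EW)^2+{\rm var}\,\bar H+{\rm var}\,\bar W\}. \tag{A.1}$$

**Variances.** By Hoeffding's decomposition,
$${\rm var}\,\bar H\le C\sum_{S\neq\emptyset}n^{-|S|}E\{E(H\mid S)^2\},$$
where $S$ ranges over sets of the clusters appearing in $H$. The same holds for $W$.

The coefficients of a residual of level $a$ are bounded by $C2^{adD}$ times the indicator that its $D+1$ points are within $2^{-a}$ of one another. Let $\Omega$ be the product of these bounds for the two residuals, averaged over $u$ for Estimator III. By (3.1) and (3.3), both $E\{E(H\mid S)^2\}$ and $E\{E(W\mid S)^2\}$ are at most $C\omega_S$, where $\omega_S=E\{E(\Omega\mid S)^2\}$.

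Consider one pair of levels $a,b\ge a_*$, and let $S$ contain $r$ and $r'$ auxiliary clusters of the two residuals. Since $f$ is bounded, $\omega_S\le C2^{d(ar+br')}$ if $S$ contains the main cluster. Otherwise the same bound holds with $(r-1)_+$ and $(r'-1)_+$ in place of $r$ and $r'$. In either case
$$n^{-|S|}\omega_S\le Cn^{-1}(2^{da}/n)^r(2^{db}/n)^{r'} .$$
The variances are therefore $O(n^{-1})$ for Estimator I and $O\{(nq)^{-1}\}$ for Estimator II.

For Estimator III, if $S$ contains all three clusters then
$$\omega_S\le CN^{-2}\sum_{u,u'}2^{d(2a_*+\Delta-|u-u'|)}\le Cn^2/(Nq).$$
If $S$ consists of the main cluster and one other, Minkowski's inequality gives $\omega_S\le CN^{-2}(\sum_u2^{d(a_*+u)/2})^2\le Cn/(N^2q)$. In the remaining cases $\omega_S\le C$. Hence the variances are $O\{(nNq)^{-1}\}$. By (2.5) they are $O(r_n^2)$ for all three estimators.

**Means.** For a residual at position $j$, define
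$$w_j(x_0)=\int\Gamma_0\prod_{v=1}^Df_j(x_v)\,dx_v,\qquad e_j(x_0)=\int\Big\{\sum_{v=0}^D\Gamma_v\theta(x_v)\Big\}\prod_{v=1}^Df_j(x_v)\,dx_v .$$
The two residuals share only the main cluster. Thus, for one pair of levels,
$$EW=\iint w_1(x)w_2(x')f_{12}(x,x')\,dx\,dx',\qquad EH-\sigma_{12}EW=\iint e_1(x)e_2(x')f_{12}(x,x')\,dx\,dx' . \tag{A.2}$$

For a histospline residual of level $a$, let $\mu$ be the measure with density $2^{adD}\prod_{v=0}^Df_j(x_v)$ on the set where all points share a bin. It is symmetric, and its mass is bounded away from zero and infinity. Permuting the points permutes the rows and columns of $\Pi$. Hence, for any bounded function $G$,
$$\int w_jf_j=\frac1{D+1}\int\operatorname{tr}\Pi\,d\mu\ge c,\qquad \int e_jGf_j=\frac1{D+1}\int(\Pi\mathbf G)^{\rm T}(\Pi\boldsymbol\theta)\,d\mu,$$
where $\mathbf G$ and $\boldsymbol\theta$ are the vectors of values at $x_0,\dots,x_D$. When the degree is at least $\lfloor\max(s,t)\rfloor$, fact (a) now gives
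$$|e_j|\le C2^{-as},\qquad\Big|\int e_jGf_j\Big|\le C2^{-a(s+t)}\|G\|_t. \tag{A.3}$$

For a histospline residual $w_j\ge0$. For the kernel residual with $t>0$, we have $w_2=\chi\cdot(K_\lambda*f_2)\ge c\chi$ for large $n$. Since $f_{12}\ge M^{-1}$, it follows that $EW\ge c$ for all three estimators. It remains to bound the second integral in (A.2), which we call the bias.

**Case (i).** For each $x$, apply (A.3) at position 2 with $G=f_{12}(x,\cdot)/f_2$, whose norm is bounded by fact (b). The bias is at most $C2^{-a_*(2s+t)}\le Cn^{-1/2}$.

**Case (ii).** We use the following estimate.

**Lemma A.1.** *Let $t>0$ and $0<s\le t+1$, and let $A$ be supported in $[\frac14,\frac34]^d$. For $\lambda\le\frac18$,*
$$\Big|\iint A(x)K_\lambda(v)\{\theta(x)-\theta(x-v)\}f_2(x-v)\,dv\,dx\Big|\le C\|A\|_t\,\lambda^{s+t}.$$

*Proof.* Take $\|A\|_t=1$. Multiply $\theta$ and $f_2$ by a smooth interior cutoff equal to one on $[\frac18,\frac78]^d$, which does not change the integral. Decompose the three functions by fact (c) into blocks $A_j$, $\theta_k$ and $F_l$, and put
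$$\Lambda_{jkl}(v)=\int_{[0,1]^d} A_j(x)\{\theta_k(x)-\theta_k(x-v)\}F_l(x-v)\,dx,\qquad u=\max(j,k,l).$$
Comparison of frequencies shows that $\Lambda_{jkl}\equiv0$ unless at least two of $j,k,l$ are $\ge u-3$.

For $|v|\le\lambda$ we have $|\Lambda_{jkl}(v)|\le C2^{-jt-ks-lt}\min(1,2^k\lambda)$. If also $2^u\lambda\le1$, the derivatives of $\Lambda_{jkl}$ of order $Q$ are at most $C2^{-jt-ks-lt}\,2^k\,2^{u(Q-1)}$. Since $\Lambda_{jkl}(0)=0$, Taylor's theorem and the moment conditions on $K$ give, in all cases,
$$\Big|\int K_\lambda\Lambda_{jkl}\Big|\le C2^{-jt-ks-lt}\min(1,2^k\lambda)\,\{\min(1,2^u\lambda)\}^{Q-1}.$$
Terms with $k\ge u-3$ have $\max(j,l)\ge u-3$. As $t>0$ and $Q>s+t$, they sum to at most
$$C\sum_u2^{-u(s+t)}\{\min(1,2^u\lambda)\}^Q\le C\lambda^{s+t}.$$
The other terms have $j,l\ge u-3$. As $Q-1>2t$, they sum to at most $C\lambda^{2t}\sum_k2^{-ks}\min(1,2^k\lambda)$. The last series is $O(\lambda^s)$, $O(\lambda|\log\lambda|)$ or $O(\lambda)$ according as $s<1$, $s=1$ or $s>1$. Under our assumptions each of these is $O(\lambda^{s-t})$. ∎

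Apply the lemma with $A(x')=\chi(x')\int e_1(x)f_{12}(x,x')\,dx$, for which $\|A\|_t\le C2^{-a_*s}$. The bias is at most $C2^{-a_*s}\,2^{-(a_*+\Delta)(s+t)}$, which is $O(r_n)$ by (2.5).

**Case (iii).** Write $e_{j,a}$ for $e_j$ at level $a$. Within a bin of level $a$, the function $e_{j,a}$ is a bounded multiple of $\theta$ plus a constant, so it is $s$-Hölder there. Also $e_{j,a}f_j$ integrates to zero over each such bin. It follows that
$$\Big|\int e_{j,a}\,e_{j,a'}\,f_j\Big|\le C2^{-2s\max(a,a')}. \tag{A.4}$$
Put $Z(x,x')=N^{-1}\sum_ue_{1,a_*+u}(x)\,e_{2,a_*+\Delta-u}(x')$. The bias is $\iint Zf_{12}$. By (3.2), the Cauchy–Schwarz inequality and (A.4), its square is at most
$$C\iint Z(x,x')^2f_1(x)f_2(x')\,dx\,dx'\le CN^{-2}\sum_{u,u'}2^{-2s(2a_*+\Delta+|u-u'|)}\le CN^{-1}2^{-2s(2a_*+\Delta)}.$$
This is $O(r_n^2)$ by (2.5). The theorem follows from (A.1). ∎

### A.2 Proof of Theorem 3.2

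It suffices to treat $m=2$, using densities for which $\|f-1\|_t$ is an arbitrarily small constant. Indeed, a cluster of size $m$ can be made from $\lceil m/2\rceil$ independent pairs, dropping one observation if $m$ is odd. By fact (b) the resulting design satisfies (3.2), and the number of pairs used is a fixed multiple of $n$.

Let $\alpha,\kappa\in(0,1)$ be small constants, to be fixed at the end. Constants $C$ do not depend on them, or on the component size $k$ used below. Let $h$ be the largest power of two with $nh^d\le\alpha$, and put
$$h_a=2^{-a}h,\qquad\delta=N^{-1/2}h^{2s+t}q^{(s+t)/d},\qquad L=\lceil d/s\rceil .$$
For fixed $\alpha$ we have $\delta\asymp r_n$. Since $q\le n^{-\eta}$ and $h^d\le n^{-1}$,
$$nNq\,\delta^2=n\,h^{4s+2t}q^{1+2(s+t)/d}\le1. \tag{A.5}$$
We construct two priors, under which $\sigma_{12}=-\kappa\delta$ and $\sigma_{12}=\kappa\delta$ respectively.

**Step 1: The regression function.** Let $\phi\ge0$ be a $C^\infty$ function supported in $(-1,1)^d$, with $\sum_{\ell\in\mathbb Z^d}\phi(x-\ell)^2=1$. Put $\phi_{a\ell}(x)=\phi(x/h_a-\ell)$ for $0\le a\le\Delta$, keeping the finitely many functions that do not vanish on the cube. Let the variables $\xi_{a\ell}$ be independent and uniform on $[-1,1]$, and let $E_\xi$ denote expectation over them. Define
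$$\theta(x)=c_0\sum_{a=0}^\Delta h_a^s\sum_\ell\xi_{a\ell}\,\phi_{a\ell}(x).$$
For a suitable fixed $c_0>0$ we have $\|\theta\|_s\le1$ and $|\theta|\le Ch^s$.

Say that $\xi_{a\ell}$ *touches* $x$ if $\phi_{a\ell}(x)\ne0$. Two points touched by the same variable $\xi_{a\ell}$ are less than $2h_a$ apart. Introduce the commuting operators
$$V_a(x)=\sum_\ell\phi_{a\ell}(x)\frac{\partial}{\partial\xi_{a\ell}},\qquad U_a(x)=\frac{V_a(x)}{c_0h_a^s},\qquad U_{-1}=0 .$$
Then $U_a(x)\theta(z)=R_a(x,z)$, where $R_a(x,z)=\sum_\ell\phi_{a\ell}(x)\phi_{a\ell}(z)\in[0,1]$ and $R_{-1}=0$. We have $1-R_a(x,z)\le C|x-z|/h_a$, and $R_a(x,z)=0$ if $|x-z|\ge2h_a$. Consequently
$$R_a(x,x)=1,\qquad\sum_{a=0}^\Delta|R_a(x,z)-R_{a-1}(x,z)|\le C. \tag{A.6}$$

**Step 2: A sparse-grid operator.** Let $\mathcal A$ be the set of pairs of nonnegative integers with
$$s(a+b)+t\max(a,b)\le(s+t)\Delta .$$
It is contained in $\{0,\dots,\Delta\}^2$ and is closed under decreasing either coordinate. Moreover
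$$\sum_{(a,b)\notin\mathcal A}2^{-d(a+b)}\le CNq. \tag{A.7}$$
For $t=0$ the left side equals $\sum_{r>\Delta}(r+1)2^{-dr}$. For $t>0$, a pair outside $\mathcal A$ with $a\le b$ has $b>\Delta-sa/(s+t)$, so the left side is at most $Cq\sum_a2^{-dta/(s+t)}$. This proves (A.7).

Define
$$T(x,x')=\sum_{(a,b)\in\mathcal A}\{U_a(x)-U_{a-1}(x)\}\{U_b(x')-U_{b-1}(x')\}. \tag{A.8}$$
On expansion, the coefficient of $U_a(x)U_b(x')$ lies in $\{-1,0,1\}$. It vanishes outside
$$\partial\mathcal A=\{(a,b)\in\mathcal A:(a+1,b+1)\notin\mathcal A\}.$$
Since $s>0$, each row and column of $\partial\mathcal A$ has boundedly many elements. By the definitions of $\delta$ and $\mathcal A$,
$$\delta T(x,x')=\sum_{(a,b)\in\partial\mathcal A}\rho_{ab}V_a(x)V_b(x'),\qquad|\rho_{ab}|\le CN^{-1/2}h_{\max(a,b)}^t. \tag{A.9}$$

**Step 3: The design density.** Let $\zeta$ be uniform on $[-1,1]$. For $r\ge0$, let $S_r$ be the unique polynomial of degree at most $L$ such that
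$$E\{S_r(\zeta)P(\zeta)\}=E\,P^{(r)}(\zeta)\quad\text{for every polynomial $P$ of degree at most }L.$$
Then $S_0=1$, $S_r=0$ for $r>L$, and $ES_r(\zeta)=0$ for $r\ge1$. By uniqueness, $S_r$ has the parity of $r$. Choose $B\ge1$ with $|S_r|\le B^r$ on $[-1,1]$.

For a power series $A=\sum_\nu A_\nu\partial^\nu$ in the derivatives $\partial/\partial\xi_{a\ell}$, define
$$[A]=\sum_\nu A_\nu\prod_{a,\ell}S_{\nu_{a\ell}}(\xi_{a\ell}),\qquad\|A\|_\circ=\sum_\nu|A_\nu|B^{|\nu|}.$$
The norm is submultiplicative, and $|[A]|\le\|A\|_\circ$. If $A$ and $A'$ involve disjoint sets of variables, then $[AA']=[A][A']$. For a polynomial $F(\xi)$ of degree at most $L$,
$$E_\xi([A]F)=E_\xi(AF). \tag{A.10}$$
This identity also holds for expectation over any subset of the variables that includes those involved in $A$.

Choose $\psi(z)=\sum_{r=1}^L\beta_r\sin(rz)$ to have the same Taylor coefficients as $\tanh(\kappa z)$ through degree $2L$. The $\beta_r$ solve a fixed nonsingular Vandermonde system, so $|\beta_r|\le C\kappa$. Put
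$$g(x,x')=[\psi\{\delta T(x,x')\}].$$
Then $E_\xi g=0$, and $g$ is an even function of $\xi$.

**Lemma A.2.** *For every $\xi$, we have $\|g\|_t\le C\kappa$ and $|g|\le C\kappa h^t$.*

*Proof.* Let $t>0$, and group the terms of (A.9) by $c=\max(a,b)$. A derivative of order $|\nu|$ in $(x,x')$ of the $c$th group has $\|\cdot\|_\circ$-norm at most $Ch_c^{t-|\nu|}$. Thus $\delta T$, as a function with values in a Banach algebra, satisfies $\|\delta T\|_t\le C$ and $\sup\|\delta T\|_\circ\le Ch^t$. Both claims follow from the power series of $\psi$ and fact (b).

Let $t=0$, and fix $x,x',\xi$ and $r\le L$. It suffices to bound $[\exp({\rm i}r\delta T)]$. Write $r\delta T=\sum_eA_e$ as in (A.9). There are at most $2N$ terms, and $\|A_e\|_\circ\le CN^{-1/2}$. Call two indices $e=(a,b)$ adjacent if they have a level in common. This graph has bounded degree, and nonadjacent terms involve disjoint variables.

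Let $\mu_e$ be the number $[\exp({\rm i}A_e)]$, and put $B_e=\exp({\rm i}A_e)-\mu_e$. Because $[A_e]$ is real,
$$|\mu_e|\le|1+{\rm i}[A_e]|+C/N\le1+C'/N .$$
Also $\|B_e\|_\circ\le CN^{-1/2}$, and $[B_e]=0$ at the fixed $\xi$.

Expand $\prod_e(\mu_e+B_e)$. For a set $J$ of indices, $[\prod_{e\in J}B_e]$ factorizes over the connected components of $J$, and it vanishes if any component is a singleton. There are at most $2NC^k$ connected sets of size $k$. Therefore
$$|[\exp({\rm i}r\delta T)]|\le(1+C'/N)^{2N}\exp\Big\{2N\sum_{k\ge2}(CN^{-1/2})^k\Big\},$$
which is bounded as $N\to\infty$. ∎

Take $\kappa$ small enough that $|g|\le\frac12$, and put $m_\pm=\iint(1\pm g)$. Under hypothesis $\pm$:

- the variables $\xi$ have density proportional to $m_\pm^n$ with respect to their uniform law;
- the regression function is $\theta$ and the design density is $(1\pm g)/m_\pm$;
- the errors have density $\varphi_{\mp\kappa\delta}$, where $\varphi_\gamma$ is the centered bivariate Normal density with unit variances and covariance $\gamma$.

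By Lemma A.2, $\|f-1\|_t\le C\kappa$, so all these distributions belong to $\mathcal P(s,t)$ when $\kappa$ is small. Write $g_i=g(x_{i1},x_{i2})$ and $\vartheta_i=(\theta(x_{i1}),\theta(x_{i2}))$. The mixture density of the data is $p_\pm/Z_\pm$, where
$$p_\pm(x,y)=E_\xi\prod_{i=1}^n(1\pm g_i)\,\varphi_{\mp\kappa\delta}(y_i-\vartheta_i),\qquad Z_\pm=E_\xi m_\pm^n. \tag{A.11}$$
Jensen's inequality gives $Z_\pm\ge1$. Hence the total variation distance between the two mixtures is at most $\iint|p_+-p_-|$. From now on, probabilities concerning $x$ refer to the uniform law on $[0,1]^{2nd}$.

**Step 4: The graph of clusters.** Join two of the $2n$ design points by a *link* if they are less than $2h$ apart. Call a connected component of the resulting graph a *site*. Form a multigraph whose vertices are the sites and whose edges are the clusters, each cluster joining the sites of its two points. Different components of this multigraph are touched by disjoint sets of variables. Thus $p_\pm=\prod_Ip_\pm^I$, where $I$ ranges over the components and $p_\pm^I$ is defined as in (A.11) with the product restricted to $i\in I$.

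If $I$ is a tree and $J\subset I$ is nonempty, then
$$E_\xi\prod_{i\in J}g_i=0. \tag{A.12}$$
Indeed, some site contains exactly one point of the clusters in $J$, say $x_{i1}$. The variables touching $x_{i1}$ appear in no other factor. Every monomial of $\psi\{\delta T(x_{i1},x_{i2})\}$ involves one of them, so integrating them out gives zero. In particular, $p_\pm^I$ is a probability density in $y$ when $I$ is a tree.

Let $\mathcal F$ be the event that the multigraph is a forest, with loops and double edges counted as cycles. Call a set $I$ of $k$ clusters *cyclic* if the multigraph formed from its points alone is connected and has a cycle. It then has at most $k$ sites, so its $2k$ points carry a forest of $k$ links. There are at most $C^kk!$ such forests, each present with probability at most $(4h)^{dk}$. Hence, for small $\alpha$,
$$\sum_I2^{|I|}{\rm pr}(I\text{ is cyclic})\le\sum_{k\ge1}(C\alpha)^k\le C\alpha .$$
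In particular ${\rm pr}(\mathcal F^c)\le C\alpha$.

Next, $\int p_\pm\,dy$ is at most the product of $2^{|I|}$ over the cyclic components. Bound that product by the sum of the corresponding products over all families of disjoint cyclic sets. Disjoint sets of clusters are independent, so $Z_\pm\le e^{C\alpha}$. Since $\int p_\pm\,dy=1$ on $\mathcal F$,
$$\int_{\mathcal F^c}\int p_\pm\,dy\,dx=Z_\pm-{\rm pr}(\mathcal F)\le C\alpha. \tag{A.13}$$

**Step 5: Comparison on a tree.** The *depth* of a design point is the least integer $a\ge0$ such that no other design point is less than $2h_a$ from it. Call a cluster *exposed* if the pair of depths of its two points is not in $\mathcal A$. Write $\mathsf H^2(p,p')=\int(p^{1/2}-p'^{1/2})^2$.

**Lemma A.3.** *Let $I$ be a tree component with $k$ clusters, of which $k'$ are exposed. Then*
$$\mathsf H^2(p_+^I,p_-^I)\le C^k\big\{n^{-2}+\kappa^2\delta^2\,\mathbf 1(k'\ge1)+h^{4s+2t}\,\mathbf 1(k'\ge3)\big\}.$$

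*Proof.* For a function of the responses, put $\|F\|_*=\sup_y|F(y)|\exp(\frac25\sum y_{ij}^2)$. For $|\gamma|\le\frac15$ and $|\vartheta|\le1$, each fixed derivative of $\varphi_\gamma(y-\vartheta)$ in $(\vartheta,\gamma)$ has bounded $*$-norm. Also $p_+^I\ge c^k\exp(-\frac23\sum y_{ij}^2)$. Hence
$$\mathsf H^2(p_+^I,p_-^I)\le\int(p_+^I-p_-^I)^2/p_+^I\le C^k\|p_+^I-p_-^I\|_*^2 ,$$
and it suffices to bound the last norm.

*Polynomial approximation.* Let $P_y(\vartheta)$ be the Taylor polynomial of degree $L$ of $\varphi_0(y-\vartheta)$ at $\vartheta=0$. Let $\mathcal D$ be the mixed second derivative in the two components of $\vartheta$. The identity $\partial_\gamma\varphi_\gamma(y-\vartheta)=\mathcal D\varphi_\gamma(y-\vartheta)$ shows that $e^{\gamma\mathcal D}P_y$ consists of the Taylor terms $\vartheta^\nu\gamma^r$ of $\varphi_\gamma(y-\vartheta)$ with $|\nu|+2r\le L$.

We have $|\theta|\le Ch^s$, $\delta\le h^{2s}$ and $h^{s(L+1)}\le n^{-1}$. Therefore, up to an error of $*$-norm at most $C^k/n$, the density $p_\pm^I$ equals
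$$E_\xi\prod_{i\in I}(1\pm g_i)P_i^\pm,\qquad P_i^\pm=(e^{\mp\kappa\delta\mathcal D}P_{y_i})(\vartheta_i). \tag{A.14}$$

*Exact cancellation in an unexposed cluster.* Let cluster $i$ have depths $(a,b)\in\mathcal A$, and write $T_i=T(x_{i1},x_{i2})$. Call a variable *private* if it has level at least $a$ and touches $x_{i1}$, or has level at least $b$ and touches $x_{i2}$. A private variable touches just one design point, so it occurs in no other cluster's factor in (A.14). Let $E_i$ denote expectation over the private variables.

The rectangle $\{0,\dots,a\}\times\{0,\dots,b\}$ lies in $\mathcal A$, and its terms in (A.8) telescope to $U_a(x_{i1})U_b(x_{i2})$. This operator involves only private variables, and it acts as $\mathcal D$ on functions of $\vartheta_i$.

Every other term of $T_i$ has a factor $U_c(x_{i1})-U_{c-1}(x_{i1})$ with $c>a$, or a factor $U_c(x_{i2})-U_{c-1}(x_{i2})$ with $c>b$. Such a factor $\Theta$ involves only private variables. It annihilates both components of $\vartheta_i$, since it gives $1-1$ at its own point and $0-0$ at the other.

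It follows that $\psi(\delta T_i)-\psi\{\delta U_a(x_{i1})U_b(x_{i2})\}$ is a sum of terms $A'A''\Theta$, where $A'$ involves no private variable and $A''$ involves only private variables. For a polynomial $P$ of degree at most $L$, (A.10) gives
$$E_i\{[A'A''\Theta]P(\vartheta_i)\}=[A']\,E_i\{A''\Theta P(\vartheta_i)\}=0 .$$
By (A.10) again and the choice of $\psi$,
$$E_i\{g_iP(\vartheta_i)\}=E_i\{(\tanh(\kappa\delta\mathcal D)P)(\vartheta_i)\}.$$
Now $(1\pm\tanh z)e^{\mp z}=\operatorname{sech}z$. Therefore, for both signs,
$$E_i\{(1\pm g_i)P_i^\pm\}=E_iP_i^0,\qquad P_i^0=(\operatorname{sech}(\kappa\delta\mathcal D)P_{y_i})(\vartheta_i).$$
We may thus replace the factor of each unexposed cluster in (A.14) by $P_i^0$, one cluster at a time, without changing the expectation. This proves the lemma when $k'=0$.

*Exposed clusters.* Let $J$ be the set of exposed clusters in $I$. Replacing $P_i^\pm$ by $P_i^0$ for $i\in J$ costs at most $C^k\kappa\delta$ in $*$-norm. It remains to bound $E_\xi(GF)$, where
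$$G=\prod_{i\in J}(1+g_i)-\prod_{i\in J}(1-g_i),\qquad F=\prod_{i\in I}P_i^0 .$$
Here $F$ is a polynomial in the values $\theta(z)$ at the $2k$ points $z$ of $I$. The $*$-norms of its coefficients sum to at most $C^k$.

If $k'$ is 1 or 2, then $G=2\sum_{i\in J}g_i$. Discard the monomials of $F$ of degree above $L$, at a cost of $C^k/n$, and call the result $F_L$. By (A.10), $E_\xi(g_iF_L)=E_\xi\{\psi(\delta T_i)F_L\}$. On polynomials in the values $\theta(z)$, the operator $T_i$ acts as $\sum_{z,z'}\tau_{zz'}\,\partial^2/\partial\theta(z)\partial\theta(z')$, where
$$\tau_{zz'}=\sum_{(a,b)\in\mathcal A}(R_a-R_{a-1})(x_{i1},z)\,(R_b-R_{b-1})(x_{i2},z').$$
By (A.6), $|\tau_{zz'}|\le C$. On polynomials of degree at most $L$, each application of $T_i$ therefore multiplies the sum of the coefficient norms by at most $CL^2$. Since $\psi(0)=0$ and its coefficients are $O(\kappa)$, we obtain $\|E_\xi(g_iF_L)\|_*\le C^k\kappa\delta$.

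If $k'\ge3$, note that $E_\xi G=0$ by (A.12). Also $E_\xi\{G\theta(z)\}=0$, because $G$ is even in $\xi$ and $\theta$ is odd. So only monomials of $F$ of degree at least two contribute. Lemma A.2 gives $|G|\le C^kh^t$, and hence $\|E_\xi(GF)\|_*\le C^kh^{2s+t}$. ∎

**Step 6: Counting components.** Let $\nu_j(k)$ be the expected number of tree components with $k$ clusters, at least $j$ of them exposed. We claim that
$$\nu_0(k)\le C^k\alpha^{k-1}n,\qquad\nu_1(k)\le C^k\alpha^{k-1}nNq,\qquad\nu_3(k)\le C^k\alpha^{k-1}n(Nq)^2. \tag{A.15}$$

Such a component has $k+1$ sites, so the minimum spanning forest of its links has $k-1$ edges. Almost surely all distances are distinct, and this forest then contains the link from each point of positive depth to its nearest neighbor. For a point of depth $a\ge1$, that link is shorter than $2h_{a-1}$.

There are at most $\binom nkC^kk!$ choices of the clusters and the forest. The probability that the edges of a given forest are shorter than prescribed lengths $l_e$ is at most $\prod_e(2l_e)^d$. Taking every $l_e=2h$ gives the first bound.

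The nearest-neighbor links of the two points of a cluster are distinct, since the points lie in different sites. An exposed cluster with depths $(a,b)$ therefore multiplies the probability bound by $C2^{-d(a+b)}$. The number of ways to designate the cluster and its links is polynomial in $k$. Summation using (A.7) gives the second bound.

Two clusters share a nearest-neighbor link only if a point of one and a point of the other are mutual nearest neighbors. If each pair among three clusters shared a link, their six points would be paired off, and the three clusters would form a closed trail. This is impossible in a tree. So among three exposed clusters there are two that share no such link, and applying (A.7) to each of them gives the third bound.

**Step 7: Conclusion.** Squared Hellinger distance is subadditive over products. By Lemma A.3 and (A.15), for small $\alpha$,
$$\int_{\mathcal F}\mathsf H^2\{p_+(x,\cdot),p_-(x,\cdot)\}\,dx\le C\{n^{-1}+\kappa^2nNq\,\delta^2+nN^2q^2h^{4s+2t}\}.$$
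By (A.5), the second term in braces is at most $\kappa^2$ and the third is at most $N^2q^{1-2(s+t)/d}$. The latter tends to zero, because $2(s+t)<d$, $q\le n^{-\eta}$ and $N=O(\log n)$.

The $L_1$ distance between probability densities is at most $2\mathsf H$. Together with (A.13), this yields
$$\iint|p_+-p_-|\le C\alpha+C\kappa+o(1).$$
Fix $\alpha$ and $\kappa$ so that the right side is eventually at most $\frac12$. Every test between the two mixtures then has error probabilities summing to at least $\frac12$. The two values of $\sigma_{12}$ are $\mp\kappa\delta$. Thus any estimator errs by at least $\kappa\delta$, with probability at least $\frac14$, under some distribution in the support of one of the priors. Since $\delta\asymp r_n$, the theorem follows. ∎

### A.3 Proof of Theorem 3.3

Take $\theta=0$ and $f=1$, and compare Normal errors with $\Sigma=I_m$ to Normal errors whose covariance matrix differs only in that $\sigma_{12}=\sigma_{21}=cn^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$. Hence $\mathcal R_n(\sigma_{12})\ge c'n^{-1/2}$ for all $s$ and $t$. The statements about exact rates now follow from Theorems 3.1 and 3.2.

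If $s>0$ and $4s+2t<d$, then $n^{1/2}r_n\to\infty$, so Theorem 3.2 excludes the root-$n$ rate. If $s=0$ and $2t<d$, use the construction of Section A.2 with an index $s'>0$ such that $4s'+2t<d$. Its regression functions tend uniformly to zero, so its distributions belong to $\mathcal P(0,t)$ for large $n$. ∎

### A.4 Proof of Theorem 3.4

Let $0<s<d/4$ and $f=1$. Let $h$ be the largest power of two with $n^2h^{4s+d}\le\alpha$, so that $nh^d\to0$. With $\phi$ and $L$ as in Section A.2, let the variables $\zeta_\ell$ be independent copies of a bounded variable having the first $L$ moments of the standard Normal law. Gaussian quadrature supplies such a variable. For a small fixed $c_0$, compare two hypotheses with Normal errors:
$$\theta(x)=c_0h^s\sum_\ell\zeta_\ell\,\phi(x/h-\ell),\ \ \Sigma=I_m;\qquad\text{and}\qquad\theta=0,\ \ \Sigma=(1+c_0^2h^{2s})I_m .$$

Given the design, both laws factorize over sites. Since $\sum_\ell\phi(\cdot-\ell)^2=1$, the value $\theta(x)$ under the first hypothesis has the first $L$ moments of ${\rm N}(0,c_0^2h^{2s})$. For a site with one point, Taylor expansion therefore shows that the two densities differ in $*$-norm by $O(h^{s(L+1)})=O(n^{-1})$.

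For a site with $k\ge2$ points, both densities are within $C^kh^{2s}$ of the standard Normal density in $*$-norm, because $\theta$ has mean zero. The expected number of such sites is at most $C^kn(nh^d)^{k-1}$. As in Lemma A.3, the squared Hellinger distance between the two laws of the sample is at most $C(n^{-1}+n^2h^{4s+d})\le C\alpha+o(1)$. Taking $\alpha$ small proves the lower bound $c\,n^{-4s/(4s+d)}$.

Now let $0<s<1$. Estimate $\sigma_{jj}$ by (2.3) with
$$W=2^{ad}I(X_{ij}\text{ and }X_{kj}\text{ share a bin of level }a),\qquad H=\tfrac12W(Y_{ij}-Y_{kj})^2 .$$
As in Section A.1, $EW\ge c$, the bias is $O(2^{-2as})$, and the variances are $O(n^{-1}+n^{-2}2^{ad})$. With $2^a\asymp n^{2/(4s+d)}$, the root mean squared error is $O(n^{-1/2}+n^{-4s/(4s+d)})$.

Since $s<1\le t+1$, Theorem 3.3 gives the exact rate $r_n$ for each off-diagonal entry. If $s\ge d/4$, then $r_n=n^{-1/2}\ge n^{-4s/(4s+d)}$. In every case, combining the bounds for the individual entries gives the stated rate for $\Sigma$. ∎
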